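\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fa}{{\mathsf f}}
\newcommand{\ex}{{\mathsf e}}
\newcommand{\sw}{{\mathsf s}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\LARGE Sharp Convergence Rate of Constant-Step Policy Gradient for Continuous-Time LQR with Cheap or Singular Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
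\maketitle

\begin{abstract}
For the continuous-time linear-quadratic regulator, policy gradient admits a stepsize that does not depend on the smallest eigenvalue $r$ of the control weight $R$. We determine how its convergence rate depends on $r$. Fix a plant whose input matrix has full column rank and whose state weight and noise covariance are positive definite, and fix a stabilizing initial gain. For every constant stepsize $\eta$ below an explicit threshold and all sufficiently small $r$, the optimality gap after $N$ iterations is bounded above and below by expressions of the form $C(1+\eta N)^{-1/3}\exp(-c\,r^{3/2}\eta N)$. The constants are uniform over positive semidefinite $R$ of bounded norm. Thus, on every such plant, the best rate independent of $r$ is $N^{-1/3}$, and singular problems are solved at exactly this rate. The linear rate has order $r^{3/2}$, and an example shows that the order $r$ stated by Wang, Han, Yang and Wang is not achieved by any constant stepsize. We derive matching bounds for their mean-field control algorithm and for the gain computed by their mean-field game algorithm.
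\end{abstract}

\section{Introduction}

The linear-quadratic regulator (LQR) is a standard test case for the theory of reinforcement learning. Its cost is a nonconvex function of the feedback gain, yet Fazel et al.\ \cite{fazel} proved that gradient descent on the gain converges globally at a linear rate in discrete time. Their analysis was extended to mean-field control (MFC) in \cite{carmona}. Wang, Han, Yang and Wang \cite{wang} treated MFC and mean-field games (MFG) in continuous time, basing both on a convergence theorem for LQR.

That theorem, \cite[Theorem 3]{wang}, points to an advantage of continuous time: the stepsize $\eta$ depends neither on the norm of the drift matrix $A$ nor on the smallest eigenvalue $r=\sigma_{\min}(R)$ of the control weight. The stated number of iterations is of order $(\eta r)^{-1}\log(1/\varepsilon)$. Since the algorithm does not need to know $r$, one may ask how far the guarantee can be freed from $r$ as well, and what happens at $r=0$.

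The other analyses known to us leave this open. Linear convergence in continuous time is proved in \cite{mohammadi,fatkhullin,bu}, assuming $R\succ0$ and using the compactness of sublevel sets. The constants degenerate as $r\to0$. For instance, the gradient domination constant in \cite[Theorem 3.17]{fatkhullin} has order $r^3$. Gradient domination with a single constant fails on the set of all stabilizing gains, where a saturated version holds instead \cite{cui,sontag}. A different degeneration, that of the excitation covariance, is studied in \cite{liu}, again with $R\succ0$.

In optimal control, small and singular control weights are the classical subjects of cheap and singular control \cite{jameson,young,glizer}. The optimal gain diverges as $r\to0$, and the closed loop separates into fast and slow modes. That literature describes optimal and nearly optimal controllers. To analyze policy gradient one also has to control the suboptimal gains visited along the way.

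We answer the question with matching bounds. Fix a plant with linearly independent inputs and positive definite state weight and noise covariance, a stabilizing initial gain, and an upper bound on $\|R\|$. For every constant stepsize below an explicit threshold, Theorem \ref{thm:main} gives
\[
\frac{c\,e^{-Cr^{3/2}\eta N}}{(1+\eta N)^{1/3}}\;\le\; J(K_N)-\inf J\;\le\;\frac{C\,e^{-cr^{3/2}\eta N}}{(1+\eta N)^{1/3}},
\]
where the lower bound requires $r$ to be small. The constants depend on the fixed data but not on $R$, whose eigenvalues may have arbitrarily different sizes or vanish. The lower bound holds for each such plant and each initial gain.

In particular, the count in \cite[Theorem 3]{wang} must be corrected, and Example \ref{ex:step} violates it for every constant stepsize. The gap in its proof is the inequality $\Sigma_K\succeq DD^\top$ used for \cite[Lemma 2]{wang}, which is valid only in discrete time. The same example shows that the gradient domination constant on the initial sublevel set can be $O(r^2)$. So no sharpening of that constant yields the exponent $3/2$.

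Our proof follows the trajectory instead. We show that the optimality gap is nearly homogeneous of degree $-1$ wherever descent is slow, except near one scale for each eigenvalue of $R$. This keeps the product of the gain norm and the gap bounded. We borrow the comparison of norm growth with loss decay from the work of Lyu and Li on homogeneous networks \cite{lyu}, and the separation of fast and slow variables from \cite{jameson,young}. The lower bound uses a version of the Dirichlet quotient, as in \cite{foias}.

Section \ref{sec:LQR} states the results for LQR. Sections \ref{sec:MFC} and \ref{sec:MFG} apply them to MFC and MFG. Section \ref{sec:conclude} gives three examples and concludes. Proofs are in the appendices.

\medskip
\noindent{\bf Notations.} We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\la Y,Z\ra=\tr(Y^\top Z)$. For $\Sigma\succeq0$, let $\|Z\|_\Sigma=\|Z\Sigma^{1/2}\|_F$. The letters $c,C$ denote positive constants that may change from line to line. We write $a\lesssim b$ for $a\le Cb$, $Z=O(b)$ for $\|Z\|\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

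\section{Linear-Quadratic Regulator}\label{sec:LQR}

The state $X_t\in\RR^d$ and the action $u_t\in\RR^k$ obey
\[
\ud X_t=(AX_t+Bu_t)\,\ud t+D\,\ud w_t,
\]
where $w_t$ is a standard Brownian motion. We minimize the long-run average of $X_t^\top QX_t+u_t^\top Ru_t$ over policies $u_t=-KX_t$. A gain $K$ is stabilizing if $A_K=A-BK$ is Hurwitz. Put $W=DD^\top$.

\begin{assumption}\label{ass}
The matrix $B$ has rank $k\ge1$, $Q\succ0$, $W\succ0$, and the initial gain $K_0$ is stabilizing. The control weight satisfies $0\preceq R\preceq r_{\max}I$ for a fixed $r_{\max}>0$.
\end{assumption}

Constants may depend on $(A,B,Q,W,K_0,r_{\max})$, and hence on $d$ and $k$. They never depend on $R$, on the stepsize, or on the iteration number.

\subsection{Ergodic Cost and Stepsize}

For a stabilizing $K$, define $\Sigma_K$ and $P_K$ by
\begin{equation}\label{eq:lyap}
A_K\Sigma_K+\Sigma_KA_K^\top+W=0,\qquad A_K^\top P_K+P_KA_K+Q+K^\top RK=0.
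\end{equation}
The cost and its gradient are \cite[Section 2]{wang}
\[
J(K)=\la Q+K^\top RK,\Sigma_K\ra=\la P_K,W\ra,\qquad \nabla J(K)=2E_K\Sigma_K,\qquad E_K=RK-B^\top P_K.
\]
Policy gradient is the iteration
\begin{equation}\label{eq:pg}
K_{n+1}=K_n-\eta\nabla J(K_n).
\end{equation}
Let $J^*$ be the infimum of $J$ over stabilizing gains. When $R\succ0$, it is attained at $K^*=R^{-1}B^\top P^*$, where $P^*=P_{K^*}$ satisfies the Riccati equation $A^\top P^*+P^*A+Q=K^{*\top}RK^*$.

We attach four numbers to a gain $K$:
\[
\delta=J(K)-J^*,\qquad g=\|\nabla J(K)\|_F,\qquad \kappa=(1+\|K\|_F^2)^{1/2},\qquad h=-\la K,\nabla J(K)\ra.
\]
A subscript $n$ means evaluation at $K_n$. Fix $\Lambda\ge\la Q+r_{\max}K_0^\top K_0,\Sigma_{K_0}\ra$, and let $\cK_\lambda$ be the set of stabilizing gains with $J(K)\le\lambda$. Then $K_0\in\cK_\Lambda$ for every admissible $R$. Set
\[
\beta=\frac{4\Lambda\|B\|}{\sigma_{\min}(Q)\sigma_{\min}(W)},\qquad
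\eta_0=\frac1{4\Lambda}\Big(\beta+\sqrt{r_{\max}/\sigma_{\min}(Q)}\Big)^{-2}.
\]

\begin{lemma}[Stepsize]\label{lem:step}
Let $K\in\cK_\Lambda$, $0<\eta\le\eta_0$, and $K^+=K-\eta\nabla J(K)$.

(i) The segment from $K$ to $K^+$ lies in $\cK_\Lambda$, and $J(K^+)\le J(K)-\eta g^2/2$. Moreover $\|\nabla^2J(K)\|\le1/\eta_0$, and $g$ is bounded in terms of $\Lambda$ and $\eta_0$ alone. The rank condition on $B$ is not needed here.

(ii) For every $Z\in\RR^{k\times d}$, we have $|\nabla^2J(K)[K,Z]|\le C\|Z\|_F$.
\end{lemma}

Part (i) confirms the observation of \cite{wang} about the stepsize. For $R\succ0$, a smoothness bound of the same kind is \cite[Theorem 3.15]{fatkhullin}.

\subsection{Reparametrization}

The following coordinates display all time scales of the optimal closed loop, and they stay well conditioned as $R$ degenerates. They serve only the analysis: the iteration \eqref{eq:pg} is always run in the original coordinates.

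\begin{lemma}[Normal form]\label{lem:normal}
Let $R\succ0$. There are linear changes of the state and of the action, bounded by $C$ together with their inverses, after which
\[
B=\begin{pmatrix}I_k\\0\end{pmatrix},\qquad R=T^2,\qquad K^*=T^{-1}B^\top,\qquad T=\diag(\tau_1,\dots,\tau_k).
\]
Here $0<\tau_1\le\dots\le\tau_k\le C$ and $\tau_1\asymp\sqrt r$.
\end{lemma}

\subsection{Policy Gradient and Convergence}

We first give a form of gradient domination whose constant survives the limit $r\to0$.

\begin{lemma}[Uniform gradient domination]\label{lem:dom}
Let $R\succ0$ and $K\in\cK_\Lambda$. Then
\[
g\ge c\min\{\delta^2,\delta/\kappa\}.
\]
If $\delta\le\tau_1$, then also $g^2\ge c\,\tau_1^3\delta$.
\end{lemma}

To use this we must bound $\kappa$ along the trajectory. If $\delta$ were homogeneous of degree $-1$ in $K$, Euler's identity would give $h=\delta$, and $\|K\|_F\,\delta$ would not increase under gradient flow. The next lemma bounds the error in this identity.

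\begin{lemma}[Approximate homogeneity]\label{lem:hom}
Let $R\succ0$ and $K\in\cK_\Lambda$, and put
\[
\theta=\delta+\sum_{i=1}^k\min\{\tau_i\kappa,\ \delta/\tau_i\}.
\]
If $\kappa\delta\ge1$, $\kappa g\le2\delta$ and $\theta\le1$, then $|h-\delta|\le C\theta\delta$.
\end{lemma}

These errors have a bounded total effect.

\begin{proposition}[Growth of the gain]\label{prop:gain}
If $R\succ0$ and $0<\eta\le\eta_0$, then $\kappa_n\delta_n\le C$ for all $n$.
\end{proposition}

We can now state the main result.

\begin{theorem}[Sharp rate of policy gradient]\label{thm:main}
Under Assumption \ref{ass}, there are constants $c,C,r_0>0$ such that the following hold for all $0\preceq R\preceq r_{\max}I$, $0<\eta\le\eta_0$ and $N\ge0$, with $r=\sigma_{\min}(R)$.

(i) The iterates are stabilizing, and
\[
J(K_N)-J^*\le C(1+\eta N)^{-1/3}\exp(-c\,r^{3/2}\eta N).
\]

(ii) If $r\le r_0$, then
\[
J(K_N)-J^*\ge c\,(1+\eta N)^{-1/3}\exp(-Cr^{3/2}\eta N).
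\]

(iii) If $0<r\le r_0$, then
\[
c\,r^{-1/2}\exp(-Cr^{3/2}\eta N)\le\|K_N-K^*\|_F\le Cr^{-1/2}\exp(-c\,r^{3/2}\eta N).
\]
\end{theorem}

For singular $R$ the theorem gives $J(K_N)-J^*\asymp(1+\eta N)^{-1/3}$. For small positive $r$, the same decay lasts for about $\eta^{-1}r^{-3/2}$ iterations, after which linear convergence takes over.

\begin{corollary}[Iteration complexity]\label{cor:count}
Under Assumption \ref{ass}, there is a constant $\varepsilon_0>0$ with the following property. If $r\le r_0$, $0<\eta\le\eta_0$ and $0<\varepsilon\le\varepsilon_0$, then the first $N$ with $J(K_N)-J^*\le\varepsilon$ satisfies
\[
N\asymp\frac{\log(2+\sqrt r/\varepsilon)}{\eta\,(\varepsilon+\sqrt r)^3}.
\]
\end{corollary}

\section{Linear-Quadratic Mean-Field Control}\label{sec:MFC}

The MFC model of \cite[Section 3]{wang} is
\[
\ud X_t=(AX_t+\bar A\bar X_t+Bu_t+\bar B\bar u_t)\,\ud t+D\,\ud w_t+\bar D\,\ud w_t^0,
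\]
where $\bar X_t$ and $\bar u_t$ are conditional means given the common noise $w^0$. The running cost has the additional terms $\bar X_t^\top\bar Q\bar X_t+\bar u_t^\top\bar R\bar u_t$. Under the policy $u_t=-K(X_t-\bar X_t)-L\bar X_t$, the processes $X_t-\bar X_t$ and $\bar X_t$ decouple. The cost $J(K,L)$ is therefore the sum of two LQR costs, with data
\begin{equation}\label{eq:two}
(A,B,D,Q,R)\quad\text{and}\quad(A+\bar A,\ B+\bar B,\ \bar D,\ Q+\bar Q,\ R+\bar R).
\end{equation}

\begin{corollary}\label{cor:mfc}
Suppose that $\bar R\succeq0$ and that both problems in \eqref{eq:two} satisfy Assumption \ref{ass}, with initial gains $K_0$ and $L_0$. Run gradient descent on $(K,L)$ with $\eta$ at most the smaller of their thresholds $\eta_0$. Then Theorem \ref{thm:main}(i) and (ii) hold for $J(K_N,L_N)-\inf J$, with $r=\sigma_{\min}(R)$ and constants independent of $R$ and $\bar R$.
\end{corollary}

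So a penalty on the mean action does not remove the slow phase.

\section{Linear-Quadratic Mean-Field Game}\label{sec:MFG}

In the MFG of \cite[Section 5]{wang}, each agent responds to a frozen mean-field state and action by solving a drifted LQR problem. The optimal gain $K^*$ does not depend on the mean field, so it is also the gain of any Nash policy. Algorithm 1 of \cite{wang} has $S$ rounds. Round $s$ performs $N_s$ gradient steps on the gain, starting from the previous gain, and then updates the intercept and the mean field. One of the guarantees sought in \cite[Theorem 9]{wang} is $\|K_{\pi_S}-K^*\|_F\le\varepsilon$ for the output gain $K_{\pi_S}$.

\begin{corollary}\label{cor:mfg}
Let Assumption \ref{ass} hold with $W=DD^\top+\bar D\bar D^\top$. Let $r>0$ be smaller than a suitable constant, $0<\eta\le\eta_0$ and $0<\varepsilon\le1$. Put
\[
N^*=\eta^{-1}r^{-3/2}\log\frac1{\varepsilon\sqrt r}.
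\]
For $\|K_{\pi_S}-K^*\|_F\le\varepsilon$, it is necessary that $\sum_sN_s\ge cN^*$ and sufficient that $\sum_sN_s\ge CN^*$. This holds for all couplings $\bar A,\bar B$ and every allocation of the steps among the rounds.
\end{corollary}

\section{Examples and Conclusion}\label{sec:conclude}

The first example shows that a larger constant stepsize, even one tuned to $r$, does not improve the worst case.

\begin{example}[Arbitrary constant stepsize]\label{ex:step}
Let $A=0$, $B=D=Q=I_2$, $K_0=2I_2$ and $R=\diag(1,r)$ with $0\le r\le1/16$. Let $\eta>0$ and $N\ge1$ be such that $K_1,\dots,K_N$ are stabilizing. Then $\eta<16/3$ and
\[
J(K_N)-J^*\ge\tfrac1{18}(8+3\eta N)^{-1/3}\exp(-12\,r^{3/2}\eta N).
\]
\end{example}

For $r>0$ this example has $\|\Sigma_{K^*}\|=1/2$ and $\delta_0\le1$. So \cite[Theorem 3]{wang} asserts a gap of at most $r$ as soon as $\eta N\ge(2r)^{-1}\log(1/r)$. The true gap at the first such $N$ is at least $c\,(r/\log(1/r))^{1/3}$. Also, the gain $\diag(1,1/(2r))$ costs less than $K_0$ and has $g^2/\delta=r^2(1+2\sqrt r)^2$. This is the limitation of sublevel-set arguments mentioned in the introduction.

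The other two examples show that a rate uniform in $R$ must depend on $A$, and that the rank condition cannot be dropped.

\begin{example}[Dependence on the drift]\label{ex:drift}
For $m\ge1$, let
\[
A=\begin{pmatrix}-m&0\\m^{3/2}&-m\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix},\qquad D=Q=I_2,\qquad R=0,\qquad K_0=0.
\]
One may take $\Lambda=5/4$ and $r_{\max}=1$ for all $m$. For every fixed $N$ and $\eta\le\eta_0$, we have $J(K_N)-J^*\to1/4$ as $m\to\infty$.
\end{example}

\begin{example}[Dependent inputs]\label{ex:rank}
Let $d=1$, $k=2$, $A=-1$, $B=(1,0)$, $D=Q=1$, $K_0=0$, and $R=vv^\top$ with $v=(\cos\varphi,\sin\varphi)^\top$. For every fixed $N$ and $\eta\le\eta_0$, we have $\liminf_{\varphi\downarrow0}\,(J(K_N)-J^*)\ge\sqrt2-1$.
\end{example}

In summary, the stepsize is free of both $\|A\|$ and $\sigma_{\min}(R)$. Under Assumption \ref{ass} the rate can be freed from $\sigma_{\min}(R)$, and it then becomes exactly $N^{-1/3}$. It cannot be freed from both. Our results concern exact gradients and constant stepsizes. The constants in Theorem \ref{thm:main} are not explicit, because Lemma \ref{lem:dom} is proved by a compactness argument.

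\appendix

\section{Proofs for Section \ref{sec:LQR}}

\subsection{Stepsize and Normal Form}

\begin{proof}[Proof of Lemma \ref{lem:step}]
On $\cK_{2\Lambda}$ we have $\tr\Sigma_K\le2\Lambda/\sigma_{\min}(Q)$, $\tr P_K\le2\Lambda/\sigma_{\min}(W)$ and $\|R^{1/2}K\|_{\Sigma_K}^2\le2\Lambda$. We drop the subscript $K$ from $\Sigma_K,P_K,E_K$. Primes denote derivatives in a direction $Z$ with $\|Z\|_F=1$.

(i) Differentiating \eqref{eq:lyap} gives
\[
A_K\Sigma'+\Sigma'A_K^\top=BZ\Sigma+\Sigma Z^\top B^\top,\qquad
A_K\Sigma''+\Sigma''A_K^\top=2(BZ\Sigma'+\Sigma'Z^\top B^\top).
\]
The first right side lies between $\pm\beta W$. Solutions of Lyapunov equations are monotone in the source term, so $\pm\Sigma'\preceq\beta\Sigma$. The second equation then gives $\pm\Sigma''\preceq2\beta^2\Sigma$. With $\alpha^2=2\Lambda r_{\max}/\sigma_{\min}(Q)\ge\|R^{1/2}Z\|_\Sigma^2$, differentiation of $J=\la Q+K^\top RK,\Sigma\ra$ yields
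\[
|J'|\le2\alpha\sqrt{2\Lambda}+2\beta\Lambda\le2\sqrt{\Lambda/\eta_0},\qquad
|J''|\le2\alpha^2+4\alpha\beta\sqrt{2\Lambda}+4\beta^2\Lambda=1/\eta_0.
\]
Each $\cK_\lambda$ is closed. Indeed, along a convergent sequence in it, a limit point of $\Sigma_K$ solves \eqref{eq:lyap}, and $W\succ0$ then forces the limiting gain to be stabilizing. As long as $t\le\eta$ and the segment from $K$ to $K-t\nabla J(K)$ stays in $\cK_{2\Lambda}$, Taylor's formula gives $J(K-t\nabla J(K))\le J(K)-tg^2/2\le\Lambda$. Since $\cK_\Lambda$ lies in the interior of $\cK_{2\Lambda}$, this continues up to $t=\eta$.

(ii) We have $A_K^\top P'+P'A_K+Z^\top E+E^\top Z=0$ and
\[
\pm(Z^\top E+E^\top Z)\preceq I+E^\top E\preceq C(Q+K^\top RK).
\]
Hence $\pm P'\preceq CP$. Pairing the second equation of \eqref{eq:lyap} with $\Sigma$ shows that $h=\la A^\top P+PA+2Q,\Sigma\ra-J$. Thus $|h'|\le C$, and $\nabla^2J[K,Z]=-h'-J'$ is bounded.
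\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:normal}]
Let $Z_*=R^{1/2}K^*=R^{-1/2}B^\top P^*$. Since $\|P^*\|\le C$, the Riccati equation gives $\|Z_*\|\le C$. Put $U_1=Z_*B$. For a unit vector $v$ and $x=Bv$, we have $x^\top P^*x=v^\top R^{1/2}U_1v\le C\|U_1v\|$. Therefore
\[
c\le x^\top Qx=\|Z_*x\|^2-2x^\top P^*Ax\le\|U_1v\|^2+C\|U_1v\|^{1/2},
\]
so $\|U_1^{-1}\|\le C$. Let the columns of $B_\perp$ be an orthonormal basis of $\ker B^\top$, and set
\[
U=\begin{pmatrix}Z_*\\B_\perp^\top\end{pmatrix},\qquad\text{so that}\qquad
U\,(B,\ B_\perp)=\begin{pmatrix}U_1&Z_*B_\perp\\0&I\end{pmatrix}.
\]
Then $U$ and $U^{-1}$ are bounded. The matrix $T=R^{1/2}U_1^{-1}=R^{1/2}(B^\top P^*B)^{-1}R^{1/2}$ is symmetric positive definite, and its singular values are comparable to those of $R^{1/2}$. In the variables $Ux$ and $U_1u$, the input matrix is $UBU_1^{-1}=(I,0)^\top$, the control weight is $T^\top T=T^2$, and the optimal gain is $U_1K^*U^{-1}=T^{-1}(I,0)$. A common orthogonal change of the action and of the first $k$ states makes $T$ diagonal.
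\end{proof}

\subsection{Fast and Slow Coordinates}

In this subsection and the next, $R\succ0$, $K\in\cK_\Lambda$, and we use the coordinates of Lemma \ref{lem:normal}. The change of coordinates preserves $\delta$ and $h$, and alters $g$ and $\kappa$ by bounded factors. The matrices $A,Q,W,Q^{-1},W^{-1}$ remain bounded. We keep the original values of $g$ and $\kappa$, so that $\|K\|\lesssim\kappa$ and $\|E\Sigma\|\lesssim g$.

Write $\Pi=P_K-P^*$, $\Sigma^*=\Sigma_{K^*}$, and $V=T(K-K^*)=TK-B^\top$. Subtracting the Riccati equation from \eqref{eq:lyap} gives
\begin{equation}\label{eq:Pi}
A_K^\top\Pi+\Pi A_K+V^\top V=0,\qquad \delta=\la\Pi,W\ra=\|V\|_\Sigma^2,\qquad 0\preceq\Pi\preceq C\delta I.
\end{equation}
Since $B^\top P^*=RK^*$, we have
\begin{equation}\label{eq:E}
B^\top\Pi=TV-E.
\end{equation}
Substituting \eqref{eq:E} in \eqref{eq:Pi} once, and then twice, gives
\begin{align}
BV&=A^\top\Pi+\Pi A_K+K^\top E,\label{eq:I}\\
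K^\top E+E^\top K&=K^\top T^2K-BB^\top-A^\top\Pi-\Pi A.\label{eq:II}
\end{align}
Evaluating \eqref{eq:lyap} on an eigenvector of $\Sigma$ shows that
\begin{equation}\label{eq:low}
\Sigma\succeq(c/\kappa)I,\qquad\text{and hence}\qquad\|E\|\lesssim\kappa g.
\end{equation}

Let $x\sim N(0,\Sigma)$ and $u=-Kx$. For $k<i\le d$, put $u_i=0$ and $\tau_i=1$. By \eqref{eq:lyap}, $BK\Sigma+\Sigma K^\top B^\top=O(1)$, that is,
\begin{equation}\label{eq:sym}
\EE[u_ix_j]+\EE[x_iu_j]=O(1)\qquad(1\le i,j\le d).
\end{equation}
Expanding $\delta=\sum_{i\le k}\EE(\tau_iu_i+x_i)^2$ and using \eqref{eq:sym}, we obtain
\begin{equation}\label{eq:mom}
\EE x_i^2+\tau_i^2\,\EE u_i^2\lesssim\delta+\tau_i\qquad(1\le i\le d).
\end{equation}
For $i>k$ this is just $\|\Sigma\|\le C$. Applied to $K^*$, it gives $\Sigma^*_{ii}\lesssim\tau_i$.

Choose a set $\fa\subseteq\{1,\dots,k\}$ of fast indices. Let $\ex=\{1,\dots,k\}\setminus\fa$ and $\sw=\{1,\dots,d\}\setminus\fa$, and put
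\[
\tau_\fa=\max(\{0\}\cup\{\tau_i:i\in\fa\}),\qquad\tau_\sw=\min(\{1\}\cup\{\tau_i:i\in\ex\}).
\]
The matrices $I_\fa,I_\ex,I_\sw$ consist of the corresponding columns of $I_d$. A subscript $\fa$ or $\ex$ selects rows of $K,V,E$ and a diagonal block of $T$. Double subscripts select blocks of square matrices. Terms with an empty index set are zero. We regress the fast coordinates on the slow ones:
\[
H=\Sigma_{\fa\sw}\Sigma_{\sw\sw}^{-1},\qquad\Phi=I_\fa^\top-HI_\sw^\top,\qquad
\Gamma=I-I_\fa\Phi=\Sigma I_\sw\Sigma_{\sw\sw}^{-1}I_\sw^\top,\qquad S=\Phi\Sigma\Phi^\top.
\]
Then $\Sigma\Phi^\top=I_\fa S$ and $\Sigma=\Gamma\Sigma\Gamma^\top+I_\fa SI_\fa^\top$. With the seminorm $[Z]=\|Z\Gamma\|_\Sigma$, this gives
\begin{equation}\label{eq:split}
\|Z\|_\Sigma^2=[Z]^2+\|ZI_\fa\|_S^2.
\end{equation}

\begin{lemma}[Splitting]\label{lem:split}
Suppose that $\delta+\tau_\fa\le M\tau_\sw$. With constants that may also depend on $M$, the following hold.
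\begin{enumerate}
\item[(a)] $\Sigma_{\sw\sw}\succeq c\,\tau_\sw I$, $\tr S\lesssim\delta+\tau_\fa$ and $\|H\|\lesssim1$. For every $Z$, we have $\|Z\Gamma\|_{\Sigma^*}\lesssim[Z]$ and $\|Z\Gamma\|\lesssim\tau_\sw^{-1/2}[Z]$.
\item[(b)] $\|K\Sigma I_\sw\|\lesssim1$, $\ [K]+[A_K]+\|I_\sw^\top A_K\|_\Sigma\lesssim\tau_\sw^{-1/2}$, and $[E]\lesssim g\tau_\sw^{-1/2}$.
\item[(c)] $\|V_\ex\|\lesssim(\delta+\kappa g)/\tau_\sw$ and $\delta=\|V_\fa I_\fa\|_S^2+O\big((\delta+\kappa g)^2/\tau_\sw\big)$.
\item[(d)] $h=\tr S-\|TKI_\fa\|_S^2+O\big(g/\tau_\sw+\|\Pi I_\fa S\|\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Omega=\diag(\tau_i)_{i\in\sw}$ and $y=I_\sw^\top A_Kx$. For $i\in\sw$, \eqref{eq:mom} gives $\EE x_i^2\lesssim\tau_i$ and $\EE u_i^2+\EE y_i^2\lesssim1/\tau_i$. Hence $\Sigma_{\sw\sw}\preceq C\Omega$, and Hadamard's inequality gives $\det\EE[yy^\top]\lesssim1/\det\Omega$.

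By \eqref{eq:lyap}, the matrix $\EE[yx_\sw^\top]$ has symmetric part $-W_{\sw\sw}/2$, so its singular values are at least $c$. Taking determinants in
\[
\EE[yy^\top]\succeq\EE[yx_\sw^\top]\,\Sigma_{\sw\sw}^{-1}\,\EE[x_\sw y^\top]
\]
yields $\det\Sigma_{\sw\sw}\ge c\det\Omega$. Thus $\Omega^{-1/2}\Sigma_{\sw\sw}\Omega^{-1/2}$ is bounded and has determinant at least $c$. It follows that $\Sigma_{\sw\sw}\succeq c\,\Omega$, and so $\Sigma^*_{\sw\sw}\preceq C\Sigma_{\sw\sw}$. Both bounds on $Z\Gamma$ now follow from $\Gamma=\Gamma I_\sw I_\sw^\top$. Finally, $S+H\Sigma_{\sw\sw}H^\top=\Sigma_{\fa\fa}=O(\delta+\tau_\fa)$ bounds $S$ and $H$.

(b) Let $i\le k$ and $j\in\sw$. If $i\in\ex$ and $\tau_i\ge\tau_j$, then $|\EE[u_ix_j]|\lesssim\sqrt{\tau_j/\tau_i}\le1$. Otherwise $\EE x_i^2\lesssim\tau_j$, so $\EE[x_iu_j]=O(1)$ and \eqref{eq:sym} applies. This proves $K\Sigma I_\sw=O(1)$. The seminorm bounds follow from
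\[
[Z]=\|Z\Sigma I_\sw\Sigma_{\sw\sw}^{-1/2}\|_F\lesssim\tau_\sw^{-1/2}\|Z\Sigma I_\sw\|_F.
\]
The quantity $\|I_\sw^\top A_K\|_\Sigma^2=\EE\|y\|^2$ was bounded in (a).

(c) The first claim follows from \eqref{eq:E} and \eqref{eq:low}. By \eqref{eq:I} and (b), $[V]\lesssim(\delta+\kappa g)\tau_\sw^{-1/2}$. Now use $\delta=[V]^2+\|V_\ex I_\fa\|_S^2+\|V_\fa I_\fa\|_S^2$ and $\tr S\lesssim\tau_\sw$.

(d) We have $-h=\la K^\top E+E^\top K,\Sigma\ra$. The part $\Gamma\Sigma\Gamma^\top$ of $\Sigma$ contributes at most $2[K][E]\lesssim g/\tau_\sw$ in absolute value. For the part $I_\fa SI_\fa^\top$, apply \eqref{eq:II}.
\end{proof}

\subsection{Gradient Domination and Homogeneity}

\begin{proof}[Proof of Lemma \ref{lem:dom}]
We start with the second claim. Subtracting the equations for $P_K$ and $P^*$ and pairing with $\Sigma^*$ gives the standard identity and bound
\[
\delta=2\la E\Sigma^*,K-K^*\ra-\|V\|_{\Sigma^*}^2\le\|T^{-1}E\|_{\Sigma^*}^2.
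\]
If $\delta\le\tau_1$, then Lemma \ref{lem:split} applies with $\fa=\emptyset$, $\Gamma=I$ and $\tau_\sw\asymp\tau_1$. It gives $\delta\lesssim\tau_1^{-2}[E]^2\lesssim\tau_1^{-3}g^2$.

Suppose that the first claim fails. Then there is a sequence of pairs $(R,K)$ with $\delta>0$ along which
\[
g=o(\delta^2),\qquad\kappa g=o(\delta).
\]
Pass to a subsequence on which each ratio $\tau_i/\delta$, $i\le k$, either tends to zero or is bounded away from zero. Let $\fa$ contain the indices of the first kind. Since $\delta\le\Lambda$, Lemma \ref{lem:split} applies with a fixed $M$, and
\begin{equation}\label{eq:orders}
\tau_\fa=o(\delta),\quad S=O(\delta),\quad[K]+[A_K]+\|I_\sw^\top A_K\|_\Sigma=O(\delta^{-1/2}),\quad[E]=O(g\delta^{-1/2}).
\end{equation}

\emph{Step 1: $\Pi I_\fa=o(\delta)$.} We may assume $\fa\ne\emptyset$. Put $Y=K_\fa\Sigma\Phi^\top$. By Lemma \ref{lem:split}(a) and (b), $Y=K_\fa\Sigma I_\fa+O(1)$. Hence $Y+Y^\top=O(1)$ by \eqref{eq:sym}. We have $V_\fa\Sigma\Phi^\top=T_\fa Y-S$, so \eqref{eq:E} gives
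\[
\Pi_{\fa\fa}S=(T_\fa V_\fa-E_\fa)\Sigma\Phi^\top=T_\fa^2Y-T_\fa S+O(g).
\]
The trace of $T_\fa^2Y$ involves only the symmetric part of $Y$, and $\tr(T_\fa S)\ge0$. Thus
\[
\|\Pi^{1/2}I_\fa S^{1/2}\|_F^2=\tr(\Pi_{\fa\fa}S)\lesssim\tau_\fa^2+g=o(\delta^2).
\]
Since $\Pi$ and $S$ are $O(\delta)$, it follows that
\begin{equation}\label{eq:a}
\Pi I_\fa S=o(\delta^2).
\end{equation}
As $|h|\le\kappa g=o(\delta)$, Lemma \ref{lem:split}(d) gives $\|TKI_\fa\|_S^2=\tr S+o(\delta)$. Set $\Theta=T_\fa^2K_\fa\Sigma K_\fa^\top$. By \eqref{eq:split} and \eqref{eq:orders},
\begin{equation}\label{eq:b}
0\le\tr\Theta=[T_\fa K_\fa]^2+\|T_\fa K_\fa I_\fa\|_S^2\le\tr S+o(\delta).
\end{equation}

Multiply \eqref{eq:I} by $I_\fa^\top$ on the left and by $\Sigma\Phi^\top=I_\fa S$ on the right. Using \eqref{eq:a}, \eqref{eq:E} and $A_K\Sigma=-W-\Sigma A_K^\top$, we get
\[
T_\fa Y-S=-I_\fa^\top\Pi W\Phi^\top-(T_\fa V_\fa-E_\fa)\Sigma(\Phi A_K)^\top+o(\delta).
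\]
The term with $E_\fa$ is $O(\kappa g)$. Write $\Phi A_K=-K_\fa+Z$, where $Z=I_\fa^\top A-HI_\sw^\top A_K$. Then $\|Z\|_\Sigma=O(\delta^{-1/2})$, and
\[
T_\fa V_\fa\Sigma Z^\top=O(\tau_\fa),\qquad T_\fa V_\fa\Sigma K_\fa^\top=\Theta-T_\fa Y^\top+O(\tau_\fa).
\]
Since $T_\fa(Y+Y^\top)=O(\tau_\fa)$, we arrive at
\begin{equation}\label{eq:c}
I_\fa^\top\Pi W\Phi^\top=S+\Theta+o(\delta).
\end{equation}

In particular $\Theta=O(\delta)$. Along a further subsequence, $S/\delta\to S_\infty\succeq0$ and $\Theta/\delta\to\Theta_\infty$. Multiplying \eqref{eq:c} by $S$ on the left and using \eqref{eq:a} gives $S_\infty(S_\infty+\Theta_\infty)=0$. If $S_\infty v=\lambda v$ with $v\ne0$ and $\lambda>0$, then $v^\top\Theta_\infty=-\lambda v^\top$. But $\Theta$ is a product of two positive semidefinite matrices, so its eigenvalues, and those of $\Theta_\infty$, are nonnegative. Hence $S_\infty=0$.

Now \eqref{eq:b} and \eqref{eq:c} give $\tr(I_\fa^\top\Pi W\Phi^\top)=o(\delta)$. We have $I_\fa^\top\Pi=\Pi_{\fa\fa}\Phi+I_\fa^\top\Pi\Gamma$, where
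\[
\|I_\fa^\top\Pi\Gamma\|\lesssim\delta^{-1/2}[T_\fa V_\fa-E_\fa]\lesssim\tau_\fa+g/\delta=o(\delta).
\]
So $\tr(\Pi_{\fa\fa}\Phi W\Phi^\top)=o(\delta)$. As $\Phi W\Phi^\top\succeq cI$, we get $\Pi_{\fa\fa}=o(\delta)$. Together with $0\preceq\Pi\preceq C\delta I$, this proves Step 1.

\emph{Step 2: the contradiction.} From here on let $x\sim N(0,\Sigma^*)$. Orders of random vectors refer to their $L^2$ norms. Equation \eqref{eq:sym} for $K^*$ gives $(\tau_i^{-1}+\tau_j^{-1})\Sigma^*_{ij}=O(1)$ for $i,j\le k$, and $\tau_i^{-1}\Sigma^*_{ij}=O(1)$ for $i\le k<j$. Thus $K^*\Sigma^*=O(1)$. By Step 1,
\[
\delta=\la\Pi,W\ra=-2\EE[x^\top\Pi(A-BK^*)x]=-2\EE[x^\top\Pi\xi]+o(\delta),
\]
where $\xi=(A-I_\ex K_\ex^*)x=O(\delta^{-1/2})$.

Write $x=\bar x+I_\fa\zeta$ with $\bar x=\Gamma x$ and $\zeta=\Phi x$. By Lemma \ref{lem:split}(a), $Z\bar x=O([Z])$ for every $Z$. In particular $V\bar x=O(\sqrt\delta)$. Since $x_\fa=O(\sqrt{\tau_\fa})$,
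\begin{equation}\label{eq:zeta}
\zeta=V_\fa\bar x+x_\fa-T_\fa K_\fa\bar x=V_\fa\bar x+o(\sqrt\delta).
\end{equation}
Step 1 now gives $\EE[\zeta^\top I_\fa^\top\Pi\xi]=o(\delta)$, so $\delta=-2\EE[\bar x^\top\Pi\xi]+o(\delta)$. Because $K_\ex^*I_\fa=0$,
\[
\xi=A_K\bar x+I_\fa K_\fa\bar x+I_\ex T_\ex^{-1}V_\ex\bar x+AI_\fa\zeta.
\]
We compute the contributions of these four terms to $2\EE[\bar x^\top\Pi\xi]$.
\begin{itemize}
\item The first contributes $-\EE\|V\bar x\|^2$, by \eqref{eq:Pi}.
\item The second contributes $o(\delta)$, since $I_\fa^\top\Pi\bar x=(T_\fa V_\fa-E_\fa)\bar x=o(\delta^{3/2})$ and $K_\fa\bar x=O(\delta^{-1/2})$.
\item The third contributes $2\EE\|V_\ex\bar x\|^2+o(\delta)$, since \eqref{eq:E} gives $T_\ex^{-1}I_\ex^\top\Pi\bar x=V_\ex\bar x+o(\sqrt\delta)$.
\item The fourth contributes $2\EE\|V_\fa\bar x\|^2+o(\delta)$. This follows from \eqref{eq:zeta}, because \eqref{eq:I} and Step 1 give
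\[
I_\fa^\top A^\top\Pi\bar x=V_\fa\bar x-I_\fa^\top\Pi A_K\bar x-I_\fa^\top K^\top E\bar x=V_\fa\bar x+o(\sqrt\delta).
\]
\end{itemize}
Adding them gives $\delta=-\EE\|V\bar x\|^2+o(\delta)$, which contradicts $\delta>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hom}]
Take $\fa=\{i\le k:\tau_i\kappa\le\delta/\tau_i\}$. Then $\tau_\fa\kappa\le\theta$, $\delta/\tau_\sw\le\theta$, and $\tau_\fa\le1/\kappa\le\delta$. Lemma \ref{lem:split} applies with $M=2$ and gives $\tr S\lesssim\delta$. The two row blocks of $TKI_\fa$ are $T_\fa K_\fa I_\fa$ and $V_\ex I_\fa$, and both are $O(\theta)$. Hence $V_\fa I_\fa=-I+O(\theta)$, and part (c) gives $\delta=\tr S+O(\theta\delta)$. Moreover $g/\tau_\sw\le2\delta^2/\tau_\sw\le2\theta\delta$ and $\|\Pi I_\fa S\|\lesssim\delta^2\le\theta\delta$. So part (d) gives $h=\tr S+O(\theta\delta)$.
\end{proof}

\subsection{The Trajectory}

From now on, gains and their norms are taken in the original coordinates.

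\begin{proof}[Proof of Proposition \ref{prop:gain}]
\emph{Step 1: one iteration.} Suppose that $\kappa_n\delta_n\ge1$. Put $a_n=\log(\kappa_{n+1}/\kappa_n)$ and $b_n=1-\delta_{n+1}/\delta_n\in[0,1]$. We claim that
\begin{equation}\label{eq:ab}
a_n\le(1+C\min\{1,\theta_n\})\,b_n.
\end{equation}
Drop the index $n$. We have $a\le\eta g/\kappa$ and $b\ge\eta g^2/(2\delta)$, so $a\le2\delta b/(\kappa g)$. This proves \eqref{eq:ab} if $\kappa g\ge2\delta$. Lemma \ref{lem:dom} gives $\kappa g\ge c\delta$, so it also proves \eqref{eq:ab} if $\theta$ exceeds a fixed small constant.

In the remaining case, Lemma \ref{lem:hom} gives $h=(1+O(\theta))\delta>0$. Also $g\le2\delta/\kappa\le2\theta\delta$. Since $\kappa_{n+1}^2=\kappa^2+2\eta h+\eta^2g^2$,
\[
a\le(1+C\theta)\,\eta\delta/\kappa^2.
\]
Write $G=\nabla J(K)=-hK/\|K\|_F^2+G_\perp$, with $G_\perp$ orthogonal to $K$. Let $\mathcal H$ be the Hessian at any point of the segment from $K_n$ to $K_{n+1}$. By both parts of Lemma \ref{lem:step}, $|\mathcal H[K,Z]|\le C\|Z\|_F$. Therefore
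\[
\mathcal H[G,G]=\mathcal H[G_\perp,G_\perp]+\mathcal H[G-G_\perp,G+G_\perp]\le\frac{\|G_\perp\|_F^2}{\eta_0}+\frac{Cgh}{\|K\|_F^2}.
\]
As $g^2=h^2/\|K\|_F^2+\|G_\perp\|_F^2$, Taylor's formula gives $\delta_n-\delta_{n+1}\ge\eta h(h-Cg)/\|K\|_F^2$. Hence $b\ge(1-C\theta)\eta\delta/\kappa^2$, and \eqref{eq:ab} follows.

\emph{Step 2: summing the errors.} Fix $N$ with $\kappa_N\delta_N\ge1$. Let $p$ be the smallest index such that $\kappa_n\delta_n\ge1$ for all $p\le n\le N$. Since $\kappa_{n+1}\le\kappa_n+C$ and $\delta_n$ is nonincreasing, we have $\kappa_p\delta_p\le C$. For $p\le n\le N$, define
\[
\hat\kappa_n=\max_{p\le j\le n}\kappa_j,\qquad\mu_n=\log(\hat\kappa_n\delta_n)\ge0.
\]
For $n<N$, the number $\hat a_n=\log(\hat\kappa_{n+1}/\hat\kappa_n)$ lies between $0$ and $\max\{a_n,0\}$, so it also satisfies \eqref{eq:ab}. Considering the cases $\hat a_n\le b_n$ and $\hat a_n>b_n$ separately, we find
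\[
\mu_{n+1}-\mu_n\le\hat a_n-b_n\le C\delta_nb_n+C\sum_{i=1}^ke_{i,n},\qquad
e_{i,n}=\min\Big\{1,\tau_i\hat\kappa_n,\frac{\delta_n}{\tau_i}\Big\}\min\{\hat a_n,b_n\}.
\]
The terms $\delta_nb_n=\delta_n-\delta_{n+1}$ sum to at most $\Lambda$. For each $i$, we cover the indices $p\le n<N$ by three intervals.
\begin{itemize}
\item Where $\tau_i\hat\kappa_n\le1$, we have $e_{i,n}\le\tau_i(\hat\kappa_{n+1}-\hat\kappa_n)$. These terms sum to at most $C$.
\item Where $\delta_n\le\tau_i$, we have $e_{i,n}\le(\delta_n-\delta_{n+1})/\tau_i$. These terms sum to at most $1$.
\item Where $1/\hat\kappa_n<\tau_i<\delta_n$, we use $e_{i,n}\le b_n$. Let $p_i$ be the first such index, or $p_i=N$ if there is none. Bound the last term by $1$ and the others by $\log(\delta_n/\delta_{n+1})$. If the interval is nonempty, the sum is at most $1+\log(\delta_{p_i}/\tau_i)\le1+\mu_{p_i}$.
\end{itemize}
Thus
\[
\mu_n\le C+C\sum_{i:\,p_i<n}\mu_{p_i}\qquad(p\le n\le N).
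\]
Applying this to the at most $k$ indices $p_i$ in increasing order bounds every $\mu_{p_i}$ by a constant. Hence $\mu_N\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The iterates are stabilizing by Lemma \ref{lem:step}. It suffices to treat $R\succ0$. Indeed, for singular $R$ let $R_\epsilon=(1-\epsilon)R+\epsilon r_{\max}I\succeq R$. As $\epsilon\downarrow0$, the $N$-th iterate and its cost converge to those for $R$. So does the infimum, because the costs decrease pointwise to $J$. Write $\tau=\tau_1\asymp\sqrt r$.

\emph{Step 1: the upper bound.} Lemma \ref{lem:dom} and Proposition \ref{prop:gain} give $g_n^2\ge c\delta_n^4$. We also have $g_n^2\ge c\tau^3\delta_n$. This follows from the previous bound if $\delta_n\ge\tau$, and from Lemma \ref{lem:dom} otherwise. Thus
\[
\delta_{n+1}\le\delta_n\big(1-c\eta(\delta_n^3+\tau^3)\big).
\]
Unless $\delta_{n+1}=0$, this implies $\delta_{n+1}^{-3}\ge\delta_n^{-3}+3c\eta$. So $\delta_n\lesssim(1+\eta n)^{-1/3}$. Use this at $n=\lfloor N/2\rfloor$, and use the factor $1-c\eta\tau^3$ for the remaining steps. This proves (i).

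\emph{Step 2: the lower bound in the polynomial phase.} Let $v_n=(1+\eta n)^{2/3}$. By Cauchy--Schwarz and Lemma \ref{lem:step},
\[
\Big(\sum_{n<N}\eta g_n\Big)^2\le2\sum_{n<N}\frac{\eta}{v_n}\ \sum_{n<N}v_n(\delta_n-\delta_{n+1}).
\]
Both sums on the right are $O((1+\eta N)^{1/3})$, the second by summation by parts and Step 1. Hence $\kappa_n\lesssim(1+\eta n)^{1/3}$. From \eqref{eq:low} and \eqref{eq:mom} with $i=1$,
\[
\delta_n\ge c/\kappa_n-C\tau\ge c(1+\eta n)^{-1/3}-C\tau.
\]
Also $\|K^*\|_F\asymp1/\tau$ by Lemma \ref{lem:normal}. Choose a small constant $c_1$, and let $p$ be the last index with $1+\eta p\le c_1\tau^{-3}$. If $r_0$ is small, then $p$ exists, $\tau\le1$, $1+\eta p\asymp\tau^{-3}$, and
\[
\delta_n\ge c(1+\eta n)^{-1/3},\qquad\|K_n\|_F\le\|K^*\|_F/2\qquad(n\le p).
\]
This proves (ii) and (iii) for $N\le p$.

\emph{Step 3: a gap between time scales.} For $n\ge p$, Step 1 gives $\delta_n\le C_0\tau$ with a constant $C_0\ge1$. Let $z_n=\|K_n-K^*\|_F^2$. Lemma \ref{lem:split}(a) with $\fa=\emptyset$ gives $\Sigma_{K_n}\succeq c\tau I$. By \eqref{eq:Pi},
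\begin{equation}\label{eq:growth}
\delta_n\ge c\,\tau^3z_n,\qquad\text{and hence}\qquad\kappa_n\lesssim1/\tau\qquad(n\ge p).
\end{equation}
With (i), this proves the upper bound in (iii).

As long as $z_n>0$, put $q_n=\delta_n/z_n$ and $\rho_n=g_n^2/\delta_n$. We have $z_p\asymp\tau^{-2}$ and $q_p\lesssim\tau^3$. Consider any set $\fa=\{1,\dots,j\}$ with $j\ge1$ and $\tau_\sw\ge C_0\tau_\fa$. Lemma \ref{lem:split} applies to $K_n$ with $M=2$, and $\|V_\fa I_\fa\|_S^2\lesssim\tau_\fa^3z_n$. Dividing part (c) by $\delta_n$ and using \eqref{eq:growth}, we get
\begin{equation}\label{eq:cone}
1\le C_1\Big(\frac{\tau_\fa^3}{q_n}+\frac{\tau}{\tau_\sw}+\frac{\rho_n}{\tau^2\tau_\sw}\Big),
\end{equation}
with $C_1$ independent of $j$.

Fix a constant $C_2\ge8C_1$ with $q_p\le C_2\tau^3$, and let $C_3=\max\{C_0,4C_1,128C_1C_2\}$. Define $\ell_1=1$ and $\ell_{j+1}=C_3\ell_j^3$. Reduce $r_0$ so that $\ell_{k+1}\tau\le1$. Let $j\le k$ be the largest index with $\tau_j\le\ell_j\tau$. Then $\tau_\sw\ge\ell_{j+1}\tau$, so
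\[
\tau^2\tau_\sw\ge C_3\tau_\fa^3,\qquad\tau\le\tau_\fa\le\ell_k\tau.
\]
In particular $\tau_\sw\ge C_3\tau_\fa$, and \eqref{eq:cone} holds for this $j$. Put $\lambda=C_2\tau_\fa^3\asymp\tau^3$. If $q_n\ge\lambda/2$, the first two terms on the right of \eqref{eq:cone} are at most $1/4$ each. Therefore
\begin{equation}\label{eq:barrier}
q_n\ge\lambda/2\quad\Longrightarrow\quad\rho_n\ge64\lambda.
\end{equation}

\emph{Step 4: the lower bound in the linear phase.} Reduce $r_0$ so that $\eta_0\lambda\le1/32$. We show by induction that $z_n>0$ and $q_n\le\lambda$ for all $n\ge p$. This holds at $p$. Assume it at $n$. Since
\[
0\le\delta_{n+1}\le\delta_n(1-\eta\rho_n/2),
\]
we have $\eta\rho_n\le2$. So the relative step length satisfies $\eta g_n/\sqrt{z_n}=\eta\sqrt{\rho_nq_n}\le1/4$. Hence $z_{n+1}>0$ and
\begin{equation}\label{eq:logs}
\log\frac{z_{n+1}}{z_n}\ge-4\eta\sqrt{\rho_nq_n}\ge-\frac{\eta\rho_n}4-16\eta\lambda,\qquad
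\log\frac{q_{n+1}}{q_n}\le-\frac{\eta\rho_n}4+16\eta\lambda.
\end{equation}
If $q_n\le\lambda/2$, then $q_{n+1}\le e^{1/2}q_n\le\lambda$. Otherwise \eqref{eq:barrier} gives $q_{n+1}\le q_n$. This completes the induction.

By \eqref{eq:logs}, $\log(z_{n+1}/z_n)\ge\log(q_{n+1}/q_n)-32\eta\lambda$. Summing and using $q_N\ge c\tau^3$ from \eqref{eq:growth}, we obtain
\[
z_N\ge z_p\,\frac{q_N}{q_p}\,e^{-32\lambda\eta N}\ge c\,\tau^{-2}e^{-C\tau^3\eta N},\qquad
\delta_N\ge c\,\tau e^{-C\tau^3\eta N}.
\]
For $N\ge p$ we have $(1+\eta N)^{-1/3}\lesssim\tau$. This proves (ii) and the lower bound in (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:count}]
The upper bound follows by substitution in Theorem \ref{thm:main}(i). For the lower bound, let $t=\eta N$ and suppose that $\delta_N\le\varepsilon$. By part (ii), either $r^{3/2}t\ge1$ or $1+t\ge c\varepsilon^{-3}$. For small $\varepsilon_0$ this gives $t\ge c(\varepsilon+\sqrt r)^{-3}$, and in particular $1+t\asymp t$. With $v=r^{3/2}t$, part (ii) now gives $v^{1/3}e^{Cv}\ge c\sqrt r/\varepsilon$. Hence $v\ge c\log(\sqrt r/\varepsilon)$ once $\sqrt r/\varepsilon$ exceeds a constant.
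\end{proof}

\section{Proofs for Sections \ref{sec:MFC} and \ref{sec:MFG}}

\begin{proof}[Proof of Corollary \ref{cor:mfc}]
Gradient descent on $(K,L)$ runs \eqref{eq:pg} separately on the two problems in \eqref{eq:two}, and the two gaps add. The upper bound follows from Theorem \ref{thm:main}(i) and $\sigma_{\min}(R+\bar R)\ge r$. The lower bound follows from part (ii) for the first problem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mfg}]
The gain update does not involve the mean field, and each round starts from the last gain of the previous round. Thus $K_{\pi_S}$ is the iterate $K_N$ of \eqref{eq:pg} with $N=\sum_sN_s$. Apply Theorem \ref{thm:main}(iii). For small $r$, its constant prefactors change $\log(1/(\varepsilon\sqrt r))$ by at most a factor of two.
\end{proof}

\section{Proofs for Section \ref{sec:conclude}}

\begin{proof}[Proof of Example \ref{ex:step}]
The iterates have the form $K_n=\diag(a_n,b_n)$, with
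\[
a_{n+1}=a_n+\tfrac\eta2(a_n^{-2}-1),\qquad b_{n+1}=b_n+\tfrac\eta2(b_n^{-2}-r),\qquad
\delta_n=\frac{(1-a_n)^2}{2a_n}+\frac{y_n^2}{2b_n},
\]
where $y_n=1-\sqrt r\,b_n$. The condition $a_1=2-3\eta/8>0$ gives $\eta<16/3$. We have
\[
y_{n+1}=(1-\gamma_n)y_n,\qquad\gamma_n=\frac{\eta\sqrt r\,(1+\sqrt r\,b_n)}{2b_n^2}.
\]
By induction, $b_n\ge2$, $y_n>0$, and $\gamma_n\le\eta\sqrt r/b_n^2\le1/3$. If $y_n\ge1/2$, then $y_{n+1}\ge1/3$. If $y_n<1/2$, then $\gamma_n\le4\eta r^{3/2}$, and so $1-\gamma_n\ge e^{-6\eta r^{3/2}}$. Since $y_0\ge1/2$, we get $y_N\ge\frac13e^{-6r^{3/2}\eta N}$. Finally, $b_{n+1}\le\frac43b_n$ gives
\[
b_{n+1}^3-b_n^3\le3b_{n+1}^2\cdot\frac{\eta}{2b_n^2}\le3\eta.
\]
So $b_N\le(8+3\eta N)^{1/3}$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:drift}]
Solving \eqref{eq:lyap} gives $J(0)=1/4+1/m$. The gains $(k_1,0)$ with $k_1\to\infty$ show that $J^*\le1/(2m)$. By Lemma \ref{lem:step}(i), $K_N$ stays in a bounded set as $m\to\infty$. For $K=(k_1,k_2)$, use the coordinates $(\sqrt m\,x_1,x_2)$ and divide the covariance equation by $m$. Its drift and noise matrices become
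\[
\begin{pmatrix}-1-k_1/m&-k_2/\sqrt m\\1&-1\end{pmatrix}\quad\text{and}\quad\diag(1,1/m).
\]
Uniformly for bounded $K$, the solution converges to a matrix with diagonal $(1/2,1/4)$. In the original coordinates, this means $J(K_N)\to1/4$.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:rank}]
For $K=(k_1,k_2)^\top$ with $k_1>-1$,
\[
J(K)=\frac{1+(k_1\cos\varphi+k_2\sin\varphi)^2}{2(1+k_1)}.
\]
Thus $J^*=0$ for $0<\varphi<\pi/2$, whereas $J^*=\sqrt2-1$ at $\varphi=0$. By Lemma \ref{lem:step}(i) the iterates are stabilizing for all $\varphi$, so $J(K_N)$ is continuous at $\varphi=0$. Its limit is therefore at least $\sqrt2-1$.
\end{proof}

\end{document}
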